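# Distribution-free tests of co-localization for isotropic spatial patterns at arbitrary locations

Claude

*Autonomous unpublished manuscript*

## Abstract

Two molecular maps can resemble each other merely because each is spatially patterned. Standard corrections for this effect rely on a noise model, on weak dependence, or on the ability to shift one map. Here we show that invariance under rigid motions is enough. For any $n$ distinct locations in dimension $d\ge2$, we construct a co-localization test that is valid in finite samples whenever one map comes from a translation- and rotation-invariant random field independent of the other map. The field needs no moments and may have any range of dependence. The other map is arbitrary. The test is calibrated by the peak of a radial power spectrum, which also defines an effective sample size for each pattern. At a fixed significance level, this number gives the worst-case detection limit for additive effects no larger than the background, up to logarithms of $n$ and of the ratio of the largest to the smallest distance. We further prove a law that holds for every arrangement of locations: regressing out $k$ covariates, chosen from the locations alone, leaves every residual pattern with an effective sample size of order at least $k^{1-1/d}/\log(2k)$. The exponent is optimal on grids. The proof rests on a new inequality for the radial spectra of orthogonal patterns.

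## 1 Main

Consider a neuropathologist who sees a gene switched on around the amyloid plaques of a brain section. The section contains a million cells, so an ordinary correlation test returns an overwhelming $P$ value. But plaques cluster, and so does expression. Two unrelated patchy maps can overlap by accident, and the million cells may carry no more evidence than a handful of patches. How many independent observations is the section worth? The question goes back to Student and Yule [1,2], and it now arises for every pair of features in a spatial assay.

Su et al. [3] recently placed spatial pattern analysis in a common spectral framework. They measure co-localization by the statistic $R=\mathbf z_x^{\mathsf T}\mathbf K\mathbf z_y$ and compare tissue sections through radial power spectra. Their null distribution for $R$ is derived for features with no spatial structure. The features of interest, however, are precisely those that have such structure.

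Several remedies are available, each under its own conditions. Modified $t$-tests estimate an effective sample size from the two autocorrelation functions and are approximate [4,5]. Random-shift tests need one map at displaced positions, which scattered cells do not supply, and their variance-corrected versions are justified asymptotically under finite-range or mixing assumptions [6,7]. Finite-sample size control is known for Gaussian-type regression errors [8] and for restricted classes of Gaussian spatial covariances [9]. We know of no earlier test that combines finite-sample validity and a power guarantee for arbitrary fixed locations, arbitrary noise distributions and unrestricted strength of dependence.

Here we give such a test under a single null assumption: one map is *isotropic*, meaning that it is sampled from a field whose law is unchanged by translations and rotations, and it is independent of the other map. The radial spectrum that Su et al. use to compare sections turns out to calibrate co-localization as well.

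### 1.1 The radial spectral peak calibrates co-localization without a noise model

Let $\mathbf x$ and $\mathbf y$ be two maps at locations $s_1,\dots,s_n\in\mathbb R^d$, with $d\ge2$. From $\mathbf y$ we form weights $\mathbf w$ that sum to zero. Centering $\mathbf K\mathbf z_y$ gives the weights of the $R$-statistic. The *peak* of $\mathbf w$ is the highest point of its radial power spectrum,

$$
\Pi(\mathbf w)=\sup_{r\ge0}\ \operatorname*{avg}_{|\xi|=r}\Big|\sum_a w_ae^{\mathrm i\xi\cdot s_a}\Big|^2 .
$$

If $\mathbf x$ is isotropic with unit variance, classical spectral theory shows that $\mathbf w^{\mathsf T}\mathbf x$ has variance at most $\Pi(\mathbf w)$. This is not yet a test, because the variance is unknown and may be infinite. Nor can one simply substitute ranks or rescaled values. A transformation computed from the observed cells depends on where those cells lie, and it destroys the invariance.

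Our first result removes this obstacle (Theorem 1). For every isotropic map,

$$
\mathbb E\max_u\Big(\sum_{a:\,x_a>u}w_a\Big)^2\le A\log^2(n\Phi)\,\Pi(\mathbf w),
$$

where $\Phi$ is the ratio of the largest to the smallest distance between locations and $A$ depends only on $d$. Because all thresholds are covered at once, so are ranks, min–max scaling and every other increasing transformation into $[0,1]$, even one chosen after inspecting both maps. Markov's inequality then gives a finite-sample $P$ value.

### 1.2 An effective sample size sets the detection limit of each pattern

Optimizing the weights defines the *effective sample size*

$$
N(\mathbf y)=\max_{\mathbf 0\ne\mathbf w\perp\mathbf 1}\frac{(\mathbf w^{\mathsf T}\mathbf y)^2}{\Pi(\mathbf w)},
$$

which lies between $1$ and $n$ for a standardized pattern.

Suppose that $\mathbf x=\beta\mathbf y+\mathbf u$ with an isotropic background $\mathbf u$, and that the background and the effect both have range at most $\sigma$. At a fixed level, our test detects the effect once $|\beta|$ exceeds $\sigma/\sqrt{N(\mathbf y)}$ by a logarithmic factor. If $|\beta|$ falls below that value by a logarithmic factor, there is a Gaussian background against which every test fails, even one that knows the covariance (Theorem 2). This holds separately for each pattern and each set of locations. In this worst-case sense, giving up all distributional assumptions costs only logarithms.

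### 1.3 Regressing out $k$ covariates secures about $k^{1-1/d}$ replicates on any geometry

Broad trends have small effective sample sizes. One might fear that many other patterns do too, especially when cells lie along curves, in nested clusters or on a lattice that resonates with high frequencies. Our main structural result limits this possibility (Theorem 3). For any locations and any orthonormal patterns $\mathbf w_1,\dots,\mathbf w_k$,

$$
\sum_{j=1}^k\Pi(\mathbf w_j)\le A\,n\,k^{1/d}\log(2k).
$$

The trivial bound is $nk$. The constant depends only on $d$, and no spacing, density or boundary condition is imposed.

It follows that the locations determine an ordered list of covariates such that any standardized pattern orthogonal to the first $k$ has

$$
N(\mathbf y)\ \ge\ \frac{k^{1-1/d}}{A\log(2k)}
$$

(Corollary 3.1). In a planar section, $k$ covariates are therefore worth about $\sqrt k$ replicates. For example, if $\mathbf x$ is isotropic, has no ties and is independent of $\mathbf y$, then the correlation between its ranks and the residual of $\mathbf y$ has root mean square at most $k^{-1/4}$, up to logarithms. On a grid, no choice of covariates achieves a better exponent (Theorem 4).

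The exponent has a counterpart in the study of spherical Fourier averages begun by Mattila [10]. For measures of dimension $t$, Wolff [11] and Du and Zhang [12] proved decay of essentially $r^{-t(d-1)/d}$ at frequency $r$. Heuristically, such a measure has $k=r^t$ degrees of freedom below that frequency, which gives our exponent. Their theorems bound every pattern at a given radius under a dimension hypothesis, and they do not follow from ours. Theorem 3 needs no such hypothesis and lets each pattern choose its own radius. It also differs in this respect from restriction estimates for orthonormal functions on a fixed surface [13].

### 1.4 Discussion

Rotations supply a form of replication within a single section. An isotropic field must spread its power over all directions, whereas few mutually orthogonal patterns can respond strongly to most directions at once. Both parts of the assumption matter. On a line the exponent $1-1/d$ vanishes, and translation invariance alone leaves even arbitrarily large effects undetectable at generic scattered locations (Examples 1 and 2).

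The variance bound for fixed weights and the minimax duality behind $N(\mathbf y)$ are classical, the latter from robust matched filtering [14]. The new ingredients are Theorems 1 and 3.

The results have limits. A rejection shows that $\mathbf x$ is not an isotropic map independent of $\mathbf y$. Fixed anatomy, such as cortical layers, can cause this without any direct relation between the features. Our constants are large and unoptimized, and we do not know whether the logarithms, or the dependence of Theorem 1 on $\Phi$, are necessary. Finally, the $P$ values decay polynomially rather than exponentially in the statistic, which cannot be avoided in general (Example 3). Stringent thresholds may therefore require several sections.

## 2 Methods

### 2.1 Testing co-localization

We treat the locations as fixed. Choose nonzero weights $\mathbf w\perp\mathbf 1$ using only $\mathbf y$ and the locations, and compute

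$$
M_{\mathbf w}(\mathbf x)=\max_{u\in\mathbb R}\Big|\sum_{a:\,x_a>u}w_a\Big|,
\qquad
p=\frac{A_0\log^2(n\Phi)\,\Pi(\mathbf w)}{M_{\mathbf w}(\mathbf x)^2}.
\tag{1}
$$

Here $A_0$ is the constant of Theorem 1, and $p=\infty$ if the denominator vanishes. The test rejects when $p\le\alpha$.

If a score $g:\mathbb R\to[0,1]$ is fixed in advance, such as an indicator of detection, no logarithm or unspecified constant is needed. Its variance is at most $1/4$, so Lemma 1 and Chebyshev's inequality make $\Pi(\mathbf w)/\{4(\mathbf w^{\mathsf T}g(\mathbf x))^2\}$ a valid $P$ value.

In both cases the reciprocal of the $P$ value has null expectation at most one. These reciprocals can be multiplied across independent sections. They can also be passed to the e-BH procedure, which controls the false discovery rate under arbitrary dependence between genes [15].

### 2.2 Constructing the spatial covariates

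Set $\boldsymbol\phi_1=\mathbf 1/\sqrt n$. Given $\boldsymbol\phi_1,\dots,\boldsymbol\phi_j$, let $\boldsymbol\phi_{j+1}$ be a unit vector orthogonal to them with the largest peak. We write $\mathbf P_k$ for the projection onto the orthogonal complement of $\boldsymbol\phi_1,\dots,\boldsymbol\phi_k$. The peak is taken over all frequencies, including those above the Nyquist limit.

## Supplementary Note 1 Isotropic maps and radial spectra

### 1.1 Problem formulation

Unless stated otherwise, $d\ge2$, $n\ge2$, and $s_1,\dots,s_n\in\mathbb R^d$ are distinct. Write

$$
D_{ab}=|s_a-s_b|,\qquad \Delta=\max_{a,b}D_{ab},\qquad \Phi=\Delta/\min_{a\ne b}D_{ab},\qquad \ell=\log(n\Phi).
$$

The letter $A$ denotes positive constants that depend only on $d$ and may change between occurrences. A pattern is *standardized* if $\mathbf y\perp\mathbf 1$ and $\|\mathbf y\|^2=n$. The range of a vector is $\operatorname{rg}(\mathbf x)=\max_ax_a-\min_ax_a$.

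**Definition 1.1 (Isotropic map).** *A real random field $X$ on $\mathbb R^d$ is isotropic if its finite-dimensional distributions are invariant under translations and rotations and are Borel measurable functions of the locations. An isotropic map is a vector $\mathbf x=(X(s_1),\dots,X(s_n))^{\mathsf T}$.*

The measurability condition allows us to evaluate the field at independent random points. The class includes Gaussian fields with constant mean and continuous isotropic covariance, their pointwise transforms, counts or other noisy observations drawn independently given such a field, and mixtures of these.

### 1.2 Radial spectra and isotropic kernels

Let $\Omega(t)$ be the average of $e^{\mathrm it\theta_1}$ over unit vectors $\theta\in\mathbb R^d$. Then $|\Omega|\le1$, and the standard Bessel estimates [16] give

$$
|\Omega(t)|+|\Omega'(t)|\le A(1+t)^{-(d-1)/2},\qquad t\ge0.
\tag{2}
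$$

Put $\widehat{\mathbf w}(\xi)=\sum_aw_ae^{\mathrm i\xi\cdot s_a}$ and $(\mathbf K_r)_{ab}=\Omega(rD_{ab})$. The average of $|\widehat{\mathbf w}|^2$ over the sphere of radius $r$ is $\mathbf w^{\mathsf T}\mathbf K_r\mathbf w$, so

$$
\Pi(\mathbf w)=\sup_{r\ge0}\mathbf w^{\mathsf T}\mathbf K_r\mathbf w .
$$

Each $\mathbf K_r$ is positive semidefinite with trace $n$, and $\mathbf K_r\to\mathbf I$ as $r\to\infty$. Hence $\sqrt\Pi$ is a norm and

$$
\|\mathbf w\|^2\le\Pi(\mathbf w)\le n\|\mathbf w\|^2 .
\tag{3}
$$

We use the following theorem of Schoenberg and Crum [17–19]. If $d\ge2$ and $\Gamma(s,t)=\gamma(|s-t|)$ is a Borel positive semidefinite kernel on $\mathbb R^d$, then

$$
\gamma(D)=\tau\,\mathbb I(D=0)+\int_{[0,\infty)}\Omega(rD)\,d\mu(r)
$$

for some $\tau\ge0$ and a nonnegative measure $\mu$ of total mass $\gamma(0)-\tau$.

**Lemma 1 (Isotropic kernels).** *Every such kernel satisfies*

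1. $\sum_{a,b}w_aw_b\Gamma(s_a,s_b)\le\gamma(0)\,\Pi(\mathbf w)$ *for all $\mathbf w\in\mathbb R^n$;*
2. $|\gamma((1+\eta)D)-\gamma(D)|\le A\gamma(0)\sqrt\eta$ *for all $D,\eta>0$.*

*Proof.* The first claim follows from the representation and (3). For the second, (2) gives

$$
|\Omega((1+\eta)t)-\Omega(t)|\le A(1+t)^{-1/2}\min(1,t\eta)\le A\sqrt\eta .
$$

Set $t=rD$ and integrate against $\mu$. ∎

## Supplementary Note 2 A maximal inequality for isotropic maps

**Theorem 1 (All thresholds are controlled by the peak).** *For each $d\ge2$ there is a constant $A_0$ such that, for all distinct locations, every isotropic map $\mathbf x$ and every fixed $\mathbf w\in\mathbb R^n$,*

$$
\mathbb E\,M_{\mathbf w}(\mathbf x)^2\le A_0\,\ell^2\,\Pi(\mathbf w).
$$

The idea is to rank the observations against values of the field at unobserved reference points. Unlike ranks within the sample, these ranks produce isotropic kernels. Lemma 1(2) then shows that polynomially many references recover the order of the sample. The references appear only in the proof.

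*Proof.* **Step 1: Reference ranks.** Fix an integer $m\ge1$. For $c\in\mathbb R^d$, let $B_c$ be the closed ball of radius $2\Delta$ about $c$, and let $v$ be its volume. Draw $q_1,\dots,q_m$ independently and uniformly from $B_c$, independently of $X$. Define

$$
U_c(z)=\#\{i:X(q_i)<X(z)\}+\#\{i:X(q_i)\le X(z)\}\in\{0,\dots,2m\}.
$$

For a set $I$ of integers, put

$$
\Gamma_I(s,t)=\frac1v\int_{\mathbb R^d}\mathbb I(s,t\in B_c)\,\Pr\{U_c(s)\in I,\ U_c(t)\in I\}\,dc .
$$

This kernel is Borel. It is positive semidefinite because it is an integral of expected products. It is invariant under rigid motions, since moving $s$, $t$ and $c$ together leaves the integrand unchanged. As $d\ge2$, it therefore depends only on $|s-t|$.

Let $\overline{\mathbb E}$ and $\overline{\Pr}$ include an average over $c$ uniform in the ball of radius $\Delta$ about $s_1$. That ball has volume $2^{-d}v$, and for each such $c$ the ball $B_c$ contains all locations. Discarding the nonnegative contributions of the other centers and applying Lemma 1(1) gives

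$$
\overline{\mathbb E}\Big(\sum_aw_a\mathbb I\{U_c(s_a)\in I\}\Big)^2
\le2^d\sum_{a,b}w_aw_b\Gamma_I(s_a,s_b)
\le2^d\,\Gamma_I(0,0)\,\Pi(\mathbf w).
\tag{4}
$$

**Step 2: Maximizing over reference ranks.** We use the Rademacher–Menshov dyadic decomposition. Let $J$ be the least integer with $2^J>2m$. The dyadic intervals of $\{0,\dots,2^J-1\}$ form $J+1$ partitions, and within each partition $\sum_I\Gamma_I(0,0)=1$. Every set $\{t,\dots,2^J-1\}$ is a disjoint union of at most $J+1$ dyadic intervals. Cauchy–Schwarz and (4) give

$$
\overline{\mathbb E}\max_t\Big(\sum_aw_a\mathbb I\{U_c(s_a)\ge t\}\Big)^2\le2^d(J+1)^2\,\Pi(\mathbf w).
\tag{5}
$$

**Step 3: The references separate the observations.** Say that $z$ *lies in gap $i$* if $X(z)$ equals no reference value and exceeds exactly $i$ of them. Two points share a gap exactly when the closed interval between their field values contains no reference value. Define

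$$
\gamma(|s-t|)=\frac1v\int\mathbb I(s,t\in B_c)\sum_{i=0}^m\Pr\{s\text{ and }t\text{ lie in gap }i\}\,dc .
$$

As in Step 1, this is a Borel, positive semidefinite, isotropic kernel. Moreover $0\le\gamma\le1$.

Translating by $-c$ shows that $v^{-1}\int\gamma(|t|)\,dt$ is the probability that two further independent uniform points of $B_0$ share a gap. The $m+2$ field values involved are exchangeable. A pair with no other value in the closed interval between them must be adjacent in a sorted list, so there are at most $m+1$ such pairs. Hence

$$
\frac1v\int_{\mathbb R^d}\gamma(|t|)\,dt\le\frac{m+1}{\binom{m+2}2}=\frac2{m+2}.
\tag{6}
$$

Fix $a\ne b$ and put $g=\gamma(D_{ab})$. By Lemma 1(2), $\gamma\ge g/2$ on the interval $[D_{ab},(1+g^2/A)D_{ab}]$. The corresponding shell has volume at least $v\,(g^2/A)(2\Phi)^{-d}$. Comparison with (6) gives $g^3\le A\Phi^d/m$. Therefore

$$
\overline{\Pr}\{\text{two locations share a gap}\}\le2^d\sum_{a<b}\gamma(D_{ab})\le An^2(\Phi^d/m)^{1/3}.
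$$

Choose $m=\lceil An^9\Phi^d\rceil$, with $A$ large enough that this probability is at most $1/n$. Then $J+1\le A\ell$.

**Step 4: Conclusion.** Suppose no two locations share a gap. If $x_a<x_b$, some reference value lies in $[x_a,x_b]$, so $U_c(s_a)<U_c(s_b)$. Equal observations have equal reference ranks. Thus every set $\{a:x_a>u\}$ has the form $\{a:U_c(s_a)\ge t\}$, and $M_{\mathbf w}(\mathbf x)^2$ is bounded by the maximum in (5).

On the exceptional event, $M_{\mathbf w}(\mathbf x)^2\le n\|\mathbf w\|^2\le n\Pi(\mathbf w)$ by (3). The auxiliary randomization does not change the law of $\mathbf x$, so

$$
\mathbb E\,M_{\mathbf w}(\mathbf x)^2\le\{2^d(J+1)^2+1\}\,\Pi(\mathbf w).\qquad∎
$$

**Remark (data-dependent scores).** On the observed values, a nondecreasing function $g$ is a constant plus a nonnegative combination of threshold indicators, with coefficients summing to $\operatorname{rg}(g(\mathbf x))$. Thus, for $\mathbf w\perp\mathbf 1$,

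$$
|\mathbf w^{\mathsf T}g(\mathbf x)|\le\operatorname{rg}(g(\mathbf x))\,M_{\mathbf w}(\mathbf x).
\tag{7}
$$

This inequality is deterministic, so $g$ may depend on both maps.

## Supplementary Note 3 Validity, power and optimality

**Theorem 2 (The detection limit of a pattern).** *Let $d\ge2$ and $0<\alpha<1/2$, and take any distinct locations.*

1. ***Validity.*** *If $\mathbf x$ is an isotropic map independent of $\mathbf y$, and $\mathbf w\perp\mathbf 1$ is a nonzero measurable function of $\mathbf y$, then the $P$ value (1) satisfies $\Pr(p\le\alpha)\le\alpha$.*

2. ***Power.*** *Fix a nonconstant $\mathbf y$, and use weights attaining $N(\mathbf y)$. Let $\mathbf x=\beta\mathbf y+\mathbf u$ for an isotropic map $\mathbf u$. Suppose $\sigma>0$ satisfies $|\beta|\operatorname{rg}(\mathbf y)\le\sigma$ and $\Pr\{\operatorname{rg}(\mathbf u)\le\sigma\}\ge1-\alpha$. Then $\Pr(p\le\alpha)\ge1-2\alpha$ whenever*
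$$
|\beta|\ge3\sigma\ell\sqrt{\frac{A_0}{\alpha N(\mathbf y)}} .
$$

3. ***Optimality.*** *For every nonconstant $\mathbf y$ and $\sigma>0$, there is a Gaussian isotropic map $\mathbf u$ with $\Pr\{\operatorname{rg}(\mathbf u)\le\sigma\}\ge1-\alpha$ and the following property. Any test with level $\alpha$ at the maps $\mathbf u+c\mathbf 1$, $c\in\mathbb R$, has power at $\beta\mathbf y+\mathbf u$ at most*
$$
\alpha+\frac{2|\beta|}\sigma\sqrt{N(\mathbf y)\log(2n/\alpha)} .
$$

*Proof.* *Validity.* Conditional on $\mathbf y$, Theorem 1 gives $\mathbb E[1/p]\le1$. Apply Markov's inequality.

*Power.* Write $N=N(\mathbf y)$. Scale the weights so that $\Pi(\mathbf w)=1$ and $\mathbf w^{\mathsf T}\mathbf y=\sqrt N$, and put $b=\ell\sqrt{A_0/\alpha}$. By Theorem 1, with probability at least $1-2\alpha$ both $M_{\mathbf w}(\mathbf u)\le b$ and $\operatorname{rg}(\mathbf u)\le\sigma$. On this event, (7) gives

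$$
|\mathbf w^{\mathsf T}\mathbf x|\ge|\beta|\sqrt N-\sigma b\ge2\sigma b,
\qquad\operatorname{rg}(\mathbf x)\le2\sigma .
$$

A second use of (7) gives $M_{\mathbf w}(\mathbf x)\ge b$, which means $p\le\alpha$.

*Optimality.* Let $\mathcal C$ be the convex hull of the compact set $\{\mathbf K_r:r\ge0\}\cup\{\mathbf I\}$. It is compact, and $\Pi(\mathbf w)=\max_{\mathbf C\in\mathcal C}\mathbf w^{\mathsf T}\mathbf C\mathbf w$. Optimizing over the scale of $\mathbf w$ shows that

$$
N=\sup_{\mathbf w\perp\mathbf 1}\ \min_{\mathbf C\in\mathcal C}\ \{2\mathbf w^{\mathsf T}\mathbf y-\mathbf w^{\mathsf T}\mathbf C\mathbf w\}.
$$

The expression is continuous, concave in $\mathbf w$ and affine in $\mathbf C$, so the minimax theorem [20] allows the two operations to be exchanged. Some $\mathbf C\in\mathcal C$ therefore satisfies

$$
(\mathbf w^{\mathsf T}\mathbf y)^2\le N\,\mathbf w^{\mathsf T}\mathbf C\mathbf w\qquad\text{for all }\mathbf w\perp\mathbf 1 .
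$$

The functional $\mathbf C^{1/2}\mathbf w\mapsto\mathbf w^{\mathsf T}\mathbf y$ is thus well defined on these vectors and has norm at most $\sqrt N$. Representing it by a vector $\mathbf h$ gives $\mathbf y=c\mathbf 1+\mathbf C^{1/2}\mathbf h$ for some $c$, with $\|\mathbf h\|\le\sqrt N$.

Take $\mathbf u\sim\mathcal N(\mathbf 0,\tau^2\mathbf C)$ with $\tau=\sigma/\sqrt{8\log(2n/\alpha)}$. This is an isotropic map, because $\mathbf C$ is a finite mixture of ring covariances and independent noise. Its entries have variance $\tau^2$, so a union bound gives $\max_a|u_a|\le\sigma/2$ with probability at least $1-\alpha$. The laws of $\beta\mathbf y+\mathbf u$ and $\beta c\mathbf 1+\mathbf u$ differ in total variation by at most $|\beta|\|\mathbf h\|/(\tau\sqrt{2\pi})$. This gives the stated bound. ∎

**Remark.** The conditions on $\beta$ in part 2 can hold together only when $N(\mathbf y)\ge9A_0\ell^2\operatorname{rg}(\mathbf y)^2/\alpha$. The theorem does not characterize detection of effects whose range exceeds that of the background.

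## Supplementary Note 4 Radial spectra of orthogonal patterns

**Theorem 3 (Few orthogonal patterns have large peaks).** *Let $d\ge2$. For any distinct locations and any orthonormal $\mathbf w_1,\dots,\mathbf w_k\in\mathbb R^n$,*

$$
\sum_{j=1}^k\Pi(\mathbf w_j)\le A\,n\,k^{1/d}\log(2k),
$$

*where $A$ depends only on $d$.*

We prove a version that survives restriction to subsets of the locations, and we allow $n=1$ in the proof. A *system* is a finite list of pairs $(\mathbf w_j,r_j)$ with $r_j\ge0$ and $\sum_j\mathbf w_j\mathbf w_j^{\mathsf T}\preceq\mathbf I$. Its *mass* and *energy* are

$$
\kappa=\sum_j\|\mathbf w_j\|^2,\qquad E=\sum_j\mathbf w_j^{\mathsf T}\mathbf K_{r_j}\mathbf w_j .
$$

Always $\kappa\le n$ and $E\le n\kappa$. A sublist of a system is a system. So is the result of multiplying all its vectors by one diagonal matrix with entries in $[0,1]$.

### 4.1 Frequencies within one octave

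**Lemma 2 (One octave).** *If all radii of a system lie in $[r,2r]$ for some $r>0$, then*

$$
E\le An\sqrt{\kappa\log(2+\kappa)}\quad(d=2),\qquad E\le An\kappa^{1/d}\quad(d\ge3).
$$

*Proof.* Rescale the locations so that $r=1$. The trivial bound suffices when $\kappa\le1$, so assume $\kappa>1$ and put $\rho=\kappa^{1/d}$. Fix a smooth function $\eta:[0,\infty)\to[0,1]$ equal to one on $[0,1]$ and zero on $[2,\infty)$. Split $\Omega(r_jD)$ into a near part $\Omega(r_jD)\eta(D/\rho)$ and a far part

$$
\psi_j(D)=\Omega(r_jD)\{1-\eta(D/\rho)\}.
$$

*Near part.* Write $\eta(|z|)=\int f(\xi)e^{\mathrm i\xi\cdot z}d\xi$, where $f$ is a Schwartz function. Then

$$
\Omega(r_j|z|)\,\eta(|z|/\rho)=\int f_j(\xi)e^{\mathrm i\xi\cdot z}d\xi,
\qquad
f_j(\xi)=\operatorname*{avg}_{|\theta|=1}\rho^df\big(\rho(\xi-r_j\theta)\big).
$$

A ball of radius $t$ contains a fraction at most $At^{d-1}$ of the sphere of radius $r_j$. Summing over $t=2^i/\rho$, $i\ge0$, and using $|f(\zeta)|\le A(1+|\zeta|)^{-2d}$ gives $|f_j|\le A\rho$. For $|\xi|\ge4$, the same decay gives $|f_j(\xi)|\le A|\xi|^{-2d}$. Hence $|f_j(\xi)|\le A\rho(1+|\xi|)^{-d-1}$ for every $j$.

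The system condition implies $\sum_j|\widehat{\mathbf w}_j(\xi)|^2\le n$. The near contribution to $E$ is therefore

$$
\sum_j\int f_j(\xi)\,|\widehat{\mathbf w}_j(\xi)|^2d\xi\le An\rho .
$$

*Far part.* Put $\mathbf G(D)=\sum_j\psi_j(D)\mathbf w_j\mathbf w_j^{\mathsf T}$. The far contribution is $\sum_{a,b}G_{ab}(D_{ab})$. We have $\mathbf G(D)=\mathbf 0$ for $D\le\rho$, and $|\psi_j(D)|+|\psi_j'(D)|\le AD^{-(d-1)/2}$ by (2).

If $|c_j|\le c$, the matrix $\sum_jc_j\mathbf w_j\mathbf w_j^{\mathsf T}$ has operator norm at most $c$ and nuclear norm at most $c\kappa$. Its squared Frobenius norm is then at most $c^2\kappa$. Thus

$$
\|\mathbf G(D)\|_F^2+\|\mathbf G'(D)\|_F^2\le A\kappa D^{1-d}.
$$

For pairs with $D_{ab}\le\kappa^2$, the fundamental theorem of calculus gives

$$
G_{ab}(D_{ab})^2\le\int_\rho^{\kappa^2}\{G_{ab}(D)^2+G_{ab}'(D)^2\}\,dD .
$$

By Cauchy–Schwarz over at most $n^2$ pairs, these pairs contribute at most

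$$
n\Big(A\kappa\int_\rho^{\kappa^2}D^{1-d}\,dD\Big)^{1/2}.
$$

This is at most $An\sqrt{\kappa\log(2+\kappa)}$ for $d=2$, and at most $An(\kappa\rho^{2-d})^{1/2}=An\rho$ for $d\ge3$.

For the remaining pairs, $|\psi_j(D_{ab})|\le A/\kappa$. They contribute at most $(A/\kappa)\sum_j\|\mathbf w_j\|_1^2\le An$. ∎

### 4.2 Arbitrary frequencies and locations

An arbitrary point set can have structure at a great many scales, so we cannot simply sum Lemma 2 over octaves. We show instead that, outside $O(\log k)$ octaves, the problem splits into problems on small fractions of the locations.

**Lemma 3 (Landmarks).** *For $0<\delta<1$ there is a nonempty set $\mathcal L$ of at most $1/\delta$ locations with the following property. Writing $h(z)=\operatorname{dist}(z,\mathcal L)$, the open ball of radius $h(s_a)/2$ about any location $s_a$ contains at most $\delta n$ locations.*

*Proof.* About each $s_a$ take the smallest closed ball containing more than $\delta n$ locations, and call its radius $\rho_a$. Examine the balls in order of increasing radius, keeping each one that is disjoint from those already kept. Let $\mathcal L$ be the set of their centers. Disjointness gives $|\mathcal L|\le1/\delta$. Every ball meets a kept ball of no larger radius, so $h(s_a)\le2\rho_a$. ∎

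We also need a Whitney partition of unity [21]. There are functions $\chi_Q:\mathbb R^d\setminus\mathcal L\to[0,1]$ with $\sum_Q\chi_Q^2=1$ and the following properties:

- Each point lies in at most $A$ of their supports.
- The support of $\chi_Q$ has diameter at most $h(z)/4$ for every $z$ in that support.
- For all $z,z'\notin\mathcal L$,

$$
\sum_Q\{\chi_Q(z)-\chi_Q(z')\}^2\le A\min\{1,|z-z'|^2/h(z)^2\}.
\tag{8}
$$

To construct them, take the maximal dyadic cubes $Q$ with $100\operatorname{diam}Q\le\operatorname{dist}(Q,\mathcal L)$. Place on each doubled cube a rescaled copy of a fixed smooth bump equal to one on $Q$, and normalize the sum of squares. The vector $(\chi_Q)_Q$ then has derivative of norm at most $A/h$. This gives (8) when $|z-z'|\le h(z)/2$, and (8) is trivial otherwise. None of the constants depends on $\mathcal L$.

*Proof of Theorem 3.* Fix $k$. Let $\Lambda$ be the supremum of $E/(n\kappa^{1/d})$ over all finite sets of locations in $\mathbb R^d$ and all systems with $0<\kappa\le k$. The trivial bound shows that $\Lambda$ is finite. We prove that, for every $0<\delta<1$,

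$$
\Lambda\le A\delta^{1/d}\Lambda+A_\delta\log(2k),
\tag{9}
$$

where $A_\delta$ depends only on $d$ and $\delta$. Choosing $\delta$ with $A\delta^{1/d}\le1/2$ then gives $\Lambda\le A\log(2k)$. The theorem follows by taking the supremum over the radii.

**Step 1: Critical frequencies.** If $\delta n<1$, then $\kappa<1/\delta$ and the trivial bound gives $E\le A_\delta n\kappa^{1/d}$. Otherwise take the landmarks of Lemma 3. Sort the locations by increasing $h$, and cut the list into at most $3/\delta$ consecutive blocks of size at most $\delta n$. Let $t_i$ be the largest value of $h$ on block $i$.

Put $\Theta=4k^2$. Call a radius $r$ *critical* if $rt_i\in[1/\Theta,\Theta]$ for some $i$. The critical radii are covered by $q\le A_\delta\log(2k)$ octaves. If these carry masses $\kappa_1,\dots,\kappa_q$, Hölder's inequality gives $\sum_l\kappa_l^{1/d}\le q^{1-1/d}\kappa^{1/d}$. By Lemma 2, the pairs with critical radii have total energy at most $A_\delta n\kappa^{1/d}\log(2k)$.

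**Step 2: Splitting the other pairs.** For a noncritical radius $r$, let $i$ be the first index with $rt_i>\Theta$. Let $\lambda_i$ be the largest integer power of two not exceeding $t_i$. Divide the locations into three sets:

- The *inner* set consists of the blocks before $i$. There $rh<1/\Theta$.
- The *outer* set consists of the locations with $h\ge\lambda_i$. There $rh>\Theta/2$. It contains all blocks after $i$.
- The *middle* set is the rest of block $i$. It depends only on $i$.

If there is no such index, all locations are inner. Split each $\mathbf w_j$ into three parts according to $r_j$. Since $\mathbf K_{r_j}\succeq0$, its energy is at most three times the sum of the energies of the parts.

We will use the following estimate twice. Suppose several systems live on sets of sizes $n_l\le\delta n$, with $\sum_ln_l\le An$, and have masses with $\sum_l\kappa_l\le\kappa$. By the definition of $\Lambda$ and Hölder's inequality, their total energy is at most

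$$
\Lambda\sum_ln_l\kappa_l^{1/d}
\le\Lambda(\delta n)^{1/d}\sum_ln_l^{1-1/d}\kappa_l^{1/d}
\le A\Lambda\delta^{1/d}n\kappa^{1/d}.
\tag{10}
$$

**Step 3: Inner parts.** Assign each location to a nearest landmark. Intersecting the resulting classes with the blocks gives at most $3/\delta^2$ fixed disjoint sets $T$, and every inner set is a union of some of them. For $|\xi|=r_j$, moving an inner location to its landmark changes $e^{\mathrm i\xi\cdot s_a}$ by at most $1/\Theta$. Thus

$$
|\widehat{\mathbf w_j^{\rm in}}(\xi)|\le\sum_T|\mathbf w_j^{\mathsf T}\mathbf 1_T|+\sqrt n\,\|\mathbf w_j\|/\Theta .
$$

Also $\sum_j(\mathbf w_j^{\mathsf T}\mathbf 1_T)^2\le|T|\min(1,\kappa)$. The inner energy is therefore at most

$$
A_\delta n\min(1,\kappa)+2n\kappa/\Theta^2\le A_\delta n\kappa^{1/d}.
$$

**Step 4: Middle parts.** The middle parts with a given index $i$ are restrictions to one fixed subset of block $i$. They form a system on that block, so (10) bounds the total middle energy.

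**Step 5: Outer parts.** Regard $\chi_Q$ as a diagonal matrix on the outer locations. There, the $(a,b)$ entry of $\mathbf K_r-\sum_Q\chi_Q\mathbf K_r\chi_Q$ is

$$
\tfrac12\,\Omega(rD_{ab})\sum_Q\{\chi_Q(s_a)-\chi_Q(s_b)\}^2 .
$$

By (2) and (8), its absolute value is at most

$$
A(1+rD_{ab})^{-1/2}\min\{1,(rD_{ab}/\Theta)^2\}\le A\Theta^{-1/2}.
$$

Replacing each outer part $\mathbf w_j^{\rm out}$ by the separate vectors $\chi_Q\mathbf w_j^{\rm out}$ therefore changes the total energy by at most $An\kappa/k\le An\kappa^{1/d}$.

Fix $Q$. On the support of $\chi_Q$, the function $h$ varies by a factor of at most $5/4$. Outer sets are defined by thresholds that are powers of two, so they cut out at most two different nonempty subsets of this support. The nonzero vectors $\chi_Q\mathbf w_j^{\rm out}$ thus split into at most two lists. Each list arises by applying one diagonal contraction to a sublist of the original vectors, so each is a system.

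By Lemma 3, each support contains at most $\delta n$ locations. Bounded overlap shows that these counts sum to at most $An$. The identity $\sum_Q\chi_Q^2=1$ shows that the masses sum to at most $\kappa$. Hence (10) applies again.

Adding the bounds from Steps 1, 3, 4 and 5 proves (9). ∎

### 4.3 Consequences for co-localization

**Corollary 3.1 (The value of $k$ covariates).** *Let $d\ge2$ and $1\le k<n$, and let $\mathbf P_k$ be the projection defined in Methods. Put $\varepsilon_k=k^{-(1-1/d)}\log(2k)$. For any distinct locations and every $\mathbf y$,*

$$
\Pi(\mathbf P_k\mathbf y)\le An\varepsilon_k\|\mathbf P_k\mathbf y\|^2,
\qquad
N(\mathbf y)\ge\frac{\|\mathbf P_k\mathbf y\|^2}{An\varepsilon_k}.
$$

*Suppose also that $\mathbf P_k\mathbf y\ne\mathbf 0$ and that $\mathbf x$ is an isotropic map, independent of $\mathbf y$, with almost surely no ties. Then the correlation between the ranks of $\mathbf x$ and $\mathbf P_k\mathbf y$ has mean square at most $A\ell^2\varepsilon_k$.*

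*Proof.* We have $\Pi(\boldsymbol\phi_1)=n$, so the peaks $\Pi(\boldsymbol\phi_j)$ are nonincreasing by construction. A unit vector orthogonal to the first $k$ covariates has peak at most

$$
\Pi(\boldsymbol\phi_k)\le\frac1k\sum_{j\le k}\Pi(\boldsymbol\phi_j)\le An\varepsilon_k .
$$

This is the first claim. Taking $\mathbf w=\mathbf P_k\mathbf y$ in the definition of $N(\mathbf y)$ gives the second.

For the last claim, take $\mathbf w=\mathbf P_k\mathbf y/\|\mathbf P_k\mathbf y\|$. The ranks divided by $n$ have range at most one and centered squared norm $(n^2-1)/(12n)\ge n/16$. By (7), the correlation is at most $4M_{\mathbf w}(\mathbf x)/\sqrt n$ in absolute value. Apply Theorem 1. ∎

### 4.4 Sharpness and the role of isotropy

**Theorem 4 (The exponent is optimal).** *Let $d\ge2$, and let the locations be the grid $\{0,1/m,\dots,(m-1)/m\}^d$, with $n=m^d$. For every subspace $V\ni\mathbf 1$ of dimension $k\le n/2$, there is a standardized pattern $\mathbf y$, with $\max_a|y_a|\le\sqrt2$ and at least half of its squared norm orthogonal to $V$, such that*

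$$
N(\mathbf y)\le Ak^{1-1/d}.
$$

*There are also $k$ orthonormal patterns whose peaks sum to at least $nk^{1/d}/A$.*

*Proof.* Take the $2k$ lowest-frequency vectors of the real discrete Fourier basis, scaled to squared norm $n$. Each has the form $y_a=c\cos(\xi\cdot s_a+\vartheta)$, with $0<c\le\sqrt2$ and $|\xi|\le Ak^{1/d}$. Their squared projections onto $V$ sum to at most $kn$. One of them therefore has at least half of its squared norm orthogonal to $V$. It is not the constant vector, so it is standardized.

Fix a Schwartz function $\psi(s)=\int g(\omega)e^{\mathrm i\omega\cdot s}d\omega$ equal to one on the unit cube. Inserting $\psi(s_a)=1$ into the definition of $\widehat{\mathbf w}$ gives

$$
\widehat{\mathbf w}(\xi)=\int g(\omega-\xi)\,\widehat{\mathbf w}(\omega)\,d\omega .
$$

The radial function $f(\omega)=(1+\big||\omega|-|\xi|\big|)^{-d-1}$ satisfies $|g(\omega-\xi)|\le Af(\omega)$ and $\int f\le A(1+|\xi|)^{d-1}$. By Cauchy–Schwarz with weight $|g|$, for each of the $2k$ vectors and every $\mathbf w$,

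$$
(\mathbf w^{\mathsf T}\mathbf y)^2\le2|\widehat{\mathbf w}(\xi)|^2\le A\int f\,|\widehat{\mathbf w}|^2\le Ak^{1-1/d}\,\Pi(\mathbf w).
\tag{11}
$$

This bounds $N(\mathbf y)$. Taking $\mathbf w=\mathbf y/\sqrt n$ in (11) gives $\Pi(\mathbf w)\ge nk^{-(1-1/d)}/A$. Summing over $k$ of the basis vectors proves the last claim. ∎

**Example 1: One dimension.** The preceding calculation also works for $d=1$, where $\int f\le A$. The unit-variance Gaussian field with spectral density proportional to $f$ then has a covariance matrix $\mathbf C$ with $\mathbf y\mathbf y^{\mathsf T}\preceq A\mathbf C$. Against this background, every level-$\alpha$ test has power at most $\alpha+A|\beta|$ for the effect $\beta\mathbf y$, whatever the sample size. Even $n/2$ covariates cannot protect every pattern.

**Example 2: Translation invariance alone.** Suppose the first coordinates of the locations are linearly independent over the rationals, as holds for almost every configuration. Let $\mathbf y\in\{-1,1\}^n$. By Kronecker's approximation theorem, there is a sequence of frequencies $\omega$ with $e^{\mathrm i\omega\cdot s_a}\to y_a$ for all $a$. Take independent standard normal variables $g_1,g_2$, and add unit Gaussian noise to the stationary field

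$$
\tau\{g_1\cos(\omega\cdot s)+g_2\sin(\omega\cdot s)\}.
$$

The resulting maps converge in total variation to $\mathcal N(\mathbf 0,\mathbf I+\tau^2\mathbf y\mathbf y^{\mathsf T})$. This law is the mixture of the alternatives $\mathcal N(\beta\mathbf y,\mathbf I)$ over $\beta\sim\mathcal N(0,\tau^2)$. A test valid for all stationary Gaussian fields therefore has average power at most $\alpha$, however large $\tau$ and $n$ are.

**Example 3: Polynomial tails.** Apply Theorem 4 to the span of the first $k$ covariates, and put $\mathbf w=\mathbf P_k\mathbf y$. Let $X$ be a plane wave with the amplitude and wavelength of $\mathbf y$, and with independent uniform direction and phase. This field is isotropic. With probability at least $k^{-(1-1/d)}/A$, it lies within $1/4$ of $\mathbf y$ at every location.

On that event $\mathbf w^{\mathsf T}\mathbf x\ge n/4$, so (7) gives $M_{\mathbf w}(\mathbf x)\ge n/12$. Corollary 3.1 then gives $p\le A\ell^2\varepsilon_k$. Thus $P$ values of this size occur under the null with their nominal probability, up to constants and logarithms. No exponential tail bound can replace Markov's inequality in Theorem 2.
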